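# Pure Dynamic Programming for the Quadratic Knapsack Problem: The Threshold 2/k on k-Book Embeddable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well pure dynamic programming, modelled by tropical circuits, can approximate the quadratic knapsack problem (QKP) on special graph classes. Pferschy and Schauer gave a PTAS on planar graphs, hence on 2-book embeddable graphs, and left the case of three or more pages open. Applying their scheme to the best two of k pages gives the ratio 2/k − ε. We prove that this is optimal for pure dynamic programming. For every k ≥ 3, the ratio 2/k + ε requires 2^{n^{Ω(1)}} operations, even if all weights are 1 and every page is a matching.

In the same model we show that the factor 2^{O(1/ε)} of the planar PTAS is necessary. For polynomially bounded weights we also characterize the graph classes on which (max,+) programs give approximation schemes of quasi-polynomial size. The lower bounds use no complexity assumption, but apply only to pure dynamic programming.

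**Keywords:** quadratic knapsack problem, book embedding, dynamic programming, tropical circuit, approximation threshold.

## 1 Introduction

An instance of the quadratic knapsack problem consists of a graph G = (V,E) with n vertices, called items, integer weights w_v, a capacity c, and nonnegative profits p_v and p_e on the vertices and edges. Writing E(S) for the set of edges induced by S, the task is to find

(QKP)  z\* = max { p(S) + p(E(S)) : S ⊆ V, w(S) ≤ c }.

Unit weights, unit edge profits and zero vertex profits give the densest subgraph problem with a size bound.

On general graphs Taylor (2016) approximates QKP within a factor O(n^{2/5+ε}). The hardness results of Khot (2006) and Manurangsi (2017) for densest subgraphs rule out a PTAS and a constant factor, respectively, under complexity assumptions. They say nothing about books with a fixed number of pages.

Pferschy and Schauer (2016) obtained an FPTAS for bounded treewidth by dynamic programming. By first deleting a small share of the edges, they derived a PTAS for H-minor-free graphs, which takes time 2^{O(1/ε)} n^5 on planar graphs. They also proved strong NP-hardness on 3-book embeddable graphs, and left open whether a PTAS exists for k ≥ 3 pages.

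We ask how far dynamic programming can be pushed on these classes. We allow arbitrary tables and recursions, which need not come from a tree-decomposition.

### 1.1 Connections to tropical circuits

A dynamic program is *pure* if its recursion uses only additions and maxima (or minima) and does not depend on the values of its inputs. Such a program is a tropical circuit. Lower bounds in this model go back to Jerrum and Snir (1982); see Jukna (2015).

The closest earlier results are of two kinds. Korhonen (2021) proved that computing a maximum weight independent set exactly needs size exponential in the treewidth on every planar or bounded degree graph. Kluk and Nederlof (2025) treat exact connectivity problems on graphs of bounded pathwidth. Lower bounds for approximation were introduced by Jukna and Seiwert (2020), for problems such as those defined by combinatorial designs. We know of no published tight approximation threshold for tropical circuits on book embeddable graphs.

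QKP has no local constraints, so a program cannot be caught violating one. We instead split a computed solution into pieces and exchange all pieces simultaneously, in a way that preserves every expected count. The new solution then violates the single global constraint.

### 1.2 Contributions of this paper

Let tw_ε(G) be the least t with the following property: for all edge weights q ≥ 0 there is F ⊆ E with q(F) ≥ (1−ε)q(E) such that (V,F) has treewidth at most t. This is the edge version of the fractional treewidth-fragility of Dvořák (2016); see also Romero et al. (2021). We prove three results on pure dynamic programming.

1. On planar graphs the ratio 1−ε requires size 2^{Ω(1/ε)}, already on a grid with O(1/ε²) vertices (Theorem 6).

2. For weights at most n³, a graph class has (max,+) approximation schemes of quasi-polynomial size if and only if tw_ε is polylogarithmic for every fixed ε (Theorem 7 and Corollary 8). No degree bound is assumed. In this sense, deleting edges down to small treewidth is the only route to such a scheme.

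3. On k-book embeddable graphs with k ≥ 3, the approximation threshold is exactly 2/k (Corollary 2 and Theorem 12).

The third is our main result. Two pages allow every ratio below 1, whereas on three pages every ratio above 2/3 costs 2^{n^{Ω(1)}} operations. Results 1 and 3 hold both for tables indexed by weight and for tables indexed by profit, the form used by Pferschy and Schauer. We make no claim about algorithms outside this model.

## 2 Pure Dynamic Programming for QKP

### 2.1 Programs

A circuit is an acyclic digraph whose sources are variables or the constant 0 and whose other gates have two inputs. Its size is the number of gates.

A **max-program** for (G,w,c) has gates max and +, and the profits are its variables. It has ratio ρ if its output lies between ρz\* and z\* for all p ≥ 0. The circuit may depend arbitrarily on G, w and c.

A **min-program** for (G,p) has gates min and +, and the weights are its variables. Its outputs f_d are labelled by profit values d. When f_d is expanded into a minimum of sums, each sum must consist of distinct items of total profit at least d. The program has ratio ρ if for all w and c some output satisfies f_d(w) ≤ c and d ≥ ρz\*.

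In both cases the ratio refers to the value certified by the table.

### 2.2 Upper Bounds

The following is the method of Pferschy and Schauer, written in these terms. For min-programs we assume integer profits with sum P.

**Proposition 1.** Let F_1, …, F_h ⊆ E span graphs of treewidth at most t. Suppose that some probability distribution on these sets contains each edge with probability at least ρ. Then there is a max-program of ratio ρ and size h·2^{O(t)} n(c+1)², and a min-program of ratio ρ and size h·2^{O(t)} n(P+1)².

**Proof.** Take a nice tree-decomposition of (V,F_i) with empty root bag. Charge each item when it is forgotten, and each edge of F_i when its first end is forgotten. For every node, every subset of its bag and every attainable charged weight up to c, store the largest charged profit. Introduce nodes copy entries. Forget nodes add the newly charged profits and take a maximum. Join nodes maximize over all ways to split the weight.

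The best root entry over all i is at most z\*. By averaging, it is at least ρz\*. For a min-program, index the table by charged profit and store the least weight. □

**Corollary 2.** There are max-programs with

(a) ratio 1−ε and size 2^{O(1/ε)} n(c+1)² on planar graphs;

(b) ratio (1−ε)·2/k and size k²·2^{O(1/ε)} n(c+1)² on k-book embeddable graphs, for k ≥ 2;

(c) ratio 1−ε and size 2^{O(tw_ε(G))} n³(c+1)² on every graph G.

The same holds for min-programs with P in place of c.

**Proof.** For (a), use the layering of Baker (1994). Delete the edges between breadth-first layers i and i+1 for all i in a random residue class modulo ⌈1/ε⌉. This leaves treewidth O(1/ε). For (b), first choose two pages at random; they form a planar graph. For (c), the minimax theorem gives the required distribution, and by Carathéodory's theorem |E|+1 sets suffice. □

### 2.3 Parse Trees and Resampling

A *parse tree* is obtained by unfolding the circuit from an output, keeping both inputs of each sum and one input of each maximum or minimum. The output is the optimum, over all parse trees, of the sum of their leaves.

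In a max-program no parse tree contains a variable twice, as one sees by setting that variable to 1 and all others to 0. Setting exactly the variables of a parse tree to 1 shows:

(F) The vertices of a parse tree, together with the ends of its edges, have total weight at most c.

We regard max-programs for different capacities as one circuit with several outputs. Let X be the set of variables in use; all others are set to 0. The *scope* of a gate is the set of variables below it. After unused gates are removed, the two inputs of every sum have disjoint scopes, in both kinds of program.

For each x ∈ X introduce a dummy source 0_x with value 0 and scope {x}. Eliminate gates of empty scope. Then add dummies so that both inputs of each maximum or minimum have the same scope and each output has scope X. This multiplies the size by O(|X|). Every parse tree now has exactly one leaf, x or 0_x, for each x ∈ X. Throughout, s denotes the size of the resulting circuit and

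Λ := 2 ln(s+1).

A *piece* of a parse tree is the subtree at a node, possibly minus the subtree at one proper descendant, called the hole. Its *boundary* consists of the gates at its top and at its hole. There are at most e^Λ boundaries. The *region* of a piece is the set of x ∈ X whose leaf it contains, and it is determined by the boundary. A *partition* is a family of node-disjoint pieces with nonempty regions that covers all leaves.

**Lemma 3.** Let A ⊆ X and ν ≥ 1. A piece whose region contains h elements of A has a partition into at most 1 + 4h/ν pieces, each containing at most ν elements of A. If h ≤ ν, the piece is left whole.

**Proof.** Work upwards. Select a node if more than ν leaves from A are reached from it by downward paths that avoid the nodes already selected. At most h/ν nodes are selected, and none is a leaf. Add the hole, if there is one, and close the set under lowest common ancestors. Apart from the hole it has at most 2h/ν nodes. Deleting them leaves at most 1 + 4h/ν components.

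A component has at most one member of the closed set directly below it, since two would have their lowest common ancestor inside the component. So it is a piece. Its top node was not selected, so it contains at most ν elements of A. □

Now let T be a random parse tree with a partition. Some of its non-dummy leaves are *marked*; call their set M. Each piece carries a *type*, which is any label that determines its boundary. A type occurs at most once in T, because the regions are nonempty and disjoint.

Let μ_κ be the probability that type κ occurs. Let D_κ be the distribution of the marked piece of type κ, given that it occurs. To *resample* T, replace every piece independently by a sample from D_κ, where κ is its type. Call the result T′ and its marked set M′.

**Lemma 4.** T′ is a parse tree of the same output as T. For every function f of marked pieces, the expected sum of f over the pieces is the same in T and T′.

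**Proof.** Pieces with the same boundary are interchangeable. Both expectations equal Σ_κ μ_κ E_{D_κ} f. □

We also use the standard fact that conditioning on an event that is not too rare biases few independent variables.

**Lemma 5.** Let ξ_1, …, ξ_m be independent 0/1 variables. Consider events indexed by κ, with probabilities μ_κ > 0, and numbers ω_κ > 0 with Σ ω_κ ≤ 1. Let b_κ count the ξ_i whose mean changes by at least λ when we condition on event κ. Then

Σ_κ μ_κ b_κ ≤ (1 + Σ_κ μ_κ ln(1/ω_κ)) / (2λ²).

**Proof.** The relative entropy of the conditional law of ξ with respect to its product law is at most ln(1/μ_κ). It is at least the sum of the relative entropies of the coordinates, which is at least 2λ²b_κ by Pinsker's inequality. Multiply by μ_κ, sum, and use μ ln(ω/μ) ≤ ω. □

## 3 Limits of Approximation Schemes on Certain Graph Classes

We first show that the exponent in Corollary 2(a) is optimal.

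**Theorem 6.** There is a constant β > 0 such that the following holds for all sufficiently small ε. Let G be the N × N grid with N = ⌊β/ε⌋. For unit weights and some capacity, every max-program of ratio 1−ε has size 2^{Ω(1/ε)}. The same bound holds for min-programs with unit edge profits and zero vertex profits.

**Proof.** Here n = N². Choose each edge independently with probability 1/2, and let S be the set of ends of the chosen edges. Every vertex lies in S with probability at most 15/16, and every edge lies in E(S) with probability at least 1/2. For adjacent u and v, the events u ∈ S and v ∈ S have covariance 2^{−deg u−deg v} ≥ 2^{−8}.

For max-programs, combine smallest programs for all c ≤ n. Put profit 1 on S ∪ E(S) and 0 elsewhere. Let T be an optimal parse tree for c = |S|, and mark its variables in S ∪ E(S). At most 3εn elements of S ∪ E(S) stay unmarked. Call an edge *counted* if it is marked.

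For a min-program, put weight 1 on S and n+1 elsewhere, and let c = |S|. Some output with label d ≥ (1−ε)|E(S)| has a parse tree T whose item set M lies in S. Mark M, and call the edges of E(M) counted. In both cases at most 3εn edges of E(S) are not counted.

Apply Lemma 3 with A = V and ν = n/3, obtaining at most 13 pieces. An edge is *crossing* if its ends lie in different regions. Some union of regions contains between n/3 and 2n/3 vertices. At least N/3 edges leave it: otherwise more than 2N/3 rows and some column are uncut, and all of them lie on the same side. So there are at least N/3 crossing edges.

Let κ be the list of all boundaries, and include κ in the type of every piece. There are e^{O(Λ)} such lists. Define

- σ(x) = Pr[x ∈ S ∪ E(S) | κ] for x ∈ V ∪ E,
- π(v) = Pr[v ∈ M | κ] for a vertex v,
- π(e) = Pr[e is counted | κ] for an edge e.

Thus π ≤ σ. Put λ = 2^{−11}. Call x *exceptional* if σ(x) differs from its unconditional value by at least λ, or if x is an edge with σ(x) − π(x) ≥ λ.

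The indicators of x ∈ S ∪ E(S) split into O(1) families of independent variables. Hence Lemma 5 and the bound on uncounted edges show that the expected number of exceptional elements is O(Λ + εn). Call a crossing edge *regular* if neither it nor its ends are exceptional. In expectation, only O(Λ + εn) crossing edges are not regular. Now resample T.

For max-programs, a regular edge e has an end v outside the region of e. Given κ, the probability that e ∈ M′ and v ∉ M′ is

π(e)(1−π(v)) ≥ (1/2 − 2λ)(1/16 − λ).

By (F), at most |S| − |M′ ∩ V| unmarked vertices are ends of marked edges. By Lemma 4 this bound has expectation at most 3εn. Each vertex serves at most four edges, so N = O(Λ + εn).

For a min-program, |E(M′)| ≥ d gives |E(M)| − |E(M′)| ≤ 2εn. Given κ, the expectation of this difference is the sum of π(uv) − π(u)π(v) over all crossing edges uv. A regular edge contributes at least 2^{−8} − 4λ = 2^{−9}, and any other edge at least −1. Again N = O(Λ + εn).

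Since εn ≤ βN, a small β gives Λ = Ω(N). Finally, s exceeds the size of the largest original program by a factor polynomial in N only. □

The next theorem is a converse of Corollary 2(c) for every single graph. Weights of very different magnitudes must be handled together, so we resample on several scales.

**Theorem 7.** There is an absolute constant C with the following property. Let n ≥ 2 and 0 < ε < 1. Suppose that for all weights in {1, …, n³} and all capacities, G has a max-program of size at most L and ratio 1 − (ε/C)³. Then

tw_ε(G) = O(ε^{−3} · log n · log(nL)).

**Proof.** We may assume ε ≥ 1/n. Let edge weights q be given. Scale them to total n³ and round down, which loses at most εn³/2. Discard edges of weight 0 and then isolated vertices. For the remaining vertices put w_v = Σ_{e∋v} q_e, and let W = Σ w_v = 2q(E) ≤ 2n³. Let γ = ε/C. It suffices to reach the stated treewidth by deleting edges of weight O(γW), with an absolute implied constant.

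*The random tree.* Combine the programs for all c ≤ W, so that Λ = O(log(nL)). Let S contain each vertex independently with probability 1−γ. Put p_v = w_v on S, p_e = q_e on E(S), and zero profits elsewhere. Let T be an optimal parse tree for c = w(S), and mark its variables in S ∪ E(S). The unmarked elements of S ∪ E(S) have total profit at most 2γ³W.

*The decomposition.* Put ν = Λ/γ³ and R = ⌈3 log₂(1/γ)⌉. Level j is the set V_j = {v : 2^j ≤ w_v < 2^{j+1}}. There are O(log n) levels.

Treat each residue class of levels modulo R separately, from its highest level downwards. Start with T as a single piece. Obtain the partition of level j by applying Lemma 3 with A = V_j to each piece of the preceding partition. Note that the way a piece is cut depends only on that piece.

Let h_j be the number of vertices on higher levels of the class of j. Level j has at most 1 + 4(|V_j|+h_j)/ν pieces. It has a single piece unless |V_j| + h_j > ν, in which case we call the level *large*.

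Let Q_v be the piece that contains the leaf of v in the partition of the level of v. Let F consist of the edges uv whose leaf lies in both Q_u and Q_v. Putting v into the bags of all nodes of Q_v turns T into a tree-decomposition of (V,F). Each bag has at most ν vertices per level, so the width is O(ν log n). It remains to prove E q(E∖F) = O(γW).

*Nested resampling.* For every v choose an incident edge e_v with probability q_e/w_v, independently of S. Condition on these choices and fix a residue class. At level j, the *protected* variables are u and e_u for all vertices u on higher levels of the class. There are at most 2h_j of them. The type of a level j piece consists of its boundary and the marks of the protected variables in its region. The distributions D_κ are always defined from the original tree T.

Resample the pieces of the highest level. Cut the inserted pieces into pieces of the next level, resample these, and continue downwards.

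We claim that the expected sum of any function over the level j pieces is the same in T, just before step j, and just after step j. Before the step this follows from the claim for the preceding level, since cutting depends only on the piece. In particular, each type κ occurs with probability μ_κ. The calculation in Lemma 4 then gives the claim after the step.

So every variable keeps its probability of being marked. Moreover, for v ∈ V_j the marks of v and e_v do not change after step j. Let b_v be the probability that finally e_v is marked and v is not. Applying (F) to the final tree gives

Σ_{v in the class} w_v b_v ≤ E[w(S) − w(M ∩ V)] ≤ 2γ³W.  (1)

*Pinned vertices.* A vertex v on a large level is *pinned* if the type κ of its piece on that level satisfies Pr[v ∈ S | κ occurs in T] > 1 − γ/2. Apply Lemma 5 with λ = γ/2 and ω_κ = e^{−Λ}2^{−t}, where t is the number of protected variables in the region of κ. The expected number of pinned vertices on a large level j is at most

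2γ^{−2}(6Λ(|V_j|+h_j)/ν + 2h_j) = O(γ|V_j| + h_j/γ²).

We have Σ_j 2^j|V_j| ≤ W and Σ_j 2^j h_j ≤ 2·2^{−R}W ≤ 2γ³W. Hence the pinned vertices of all levels have expected total weight O(γW).

*Conclusion.* Let v ∈ V_j, and let a_v be the probability that v and e_v are both marked and lie in the same level j piece. By the claim, a_v is the same in T and just after step j.

Condition on the tree before step j, and suppose that v is not pinned and lies in a different piece from e_v. Their new marks are independent, and v is unmarked with probability at least γ/2. So the probability that both are marked is at most 2/γ times the probability that only e_v is marked. Therefore

1 − a_v ≤ Pr[v ∉ M] + Pr[e_v ∉ M] + Pr[v pinned] + (2/γ)b_v.

Multiply by w_v, sum over all v, and average over the edges e_v. The left side becomes at least E q(E∖F). The first three terms on the right contribute O(γW). By (1), summed over the R classes, the last contributes at most 4Rγ²W = O(γW). □

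Together with Corollary 2(c) this gives a characterization.

**Corollary 8.** For every class of graphs the following are equivalent.

(i) For each fixed ε > 0, max-programs of ratio 1−ε and size 2^{(log n)^{O(1)}} exist for all graphs of the class, all weights up to n³ and all capacities.

(ii) For each fixed ε > 0, the graphs of the class satisfy tw_ε(G) ≤ (log n)^{O(1)}.

## 4 The Threshold for k-Book Embeddings

A k-book embedding is a linear order of V together with a partition of E into k pages, such that no two edges of one page cross. In this section we show that Corollary 2(b) is optimal.

We need graphs with three properties. Their pages are almost perfect matchings. Their small subgraphs are almost forests. Finally, they carry a random vertex set of small density that keeps almost all neighbours of its members, yet is unlikely to concentrate on any given large set.

Three-page expanders were built by Dujmović et al. (2016) from the monotone expanders of Bourgain and Yehudayoff (2013). Our third property works against expansion, and we use iterated abelian lifts instead. The idea that such lifts combine large girth with a Euclidean embedding is due to Arzhantseva et al. (2012). Lexicographic products of monotone maps appear in Dvir and Wigderson (2010).

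### The construction of G

Fix k ≥ 3 and 0 < η < 1/(4k). Constants in this section may depend on k and η. All asymptotic statements refer to the number h of steps below tending to infinity.

A bipartite multigraph with ordered sides is *k-monotone* if it is the union of k order-preserving matchings. List one side in increasing order and then the other in decreasing order. The edges of each matching are then nested, so they fit on one page.

Choose C so large that 2k²(2/C)^{1/4} ≤ η/2, and put

g_j = 2(3/2)^j,  D_j = ⌈Cg_j⌉,  B_j = ⌈2^{h−j+1}/η⌉.

Let G_0 consist of two vertices joined by k parallel edges. For j = 0, …, h−1 construct G_{j+1} as follows.

1. Give every edge e of G_j a direction s_e, which is one of the D_j standard unit vectors.
2. Take the vertex set V(G_j) × {1, …, B_j}^{D_j}, ordered lexicographically on each side.
3. For each edge e = uv with u on the first side, join (u,z) to (v, z+s_e) whenever both vertices exist.
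4. Delete one edge from every cycle of length less than g_{j+1}.

Translations preserve the lexicographic order, so every G_j is k-monotone. By step 4 its girth is at least g_j. Put G = G_h and g = g_h.

**Lemma 9.** The directions can be chosen so that G has at least (1−η)kn/2 edges. Moreover g = Θ(log n), and |V(G_{h−r})| ≤ 2·exp(τ_r g) for constants τ_r that tend to 0 as r → ∞.

**Proof.** In step j choose the directions independently and uniformly. A cycle of length ℓ < 3g_j/2 in the lift projects to a closed walk in G_j that never traverses an edge twice in succession. The edges of this walk contain a cycle, so their number t is at least g_j. At least 2t − ℓ ≥ t/2 of them are traversed exactly once.

The lifted walk closes only if each edge traversed once shares its direction with another edge of the walk. In that case at least t/4 of the t edges repeat the direction of an earlier one. This has probability at most

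2^t (t/D_j)^{t/4} ≤ (2(2/C)^{1/4})^{g_j}.

At most k^{2g_j} walks of length less than 3g_j/2 start at a given vertex. So the expected number of short cycles is at most (η/2)^{g_j}|V(G_{j+1})|. Fix directions that attain this bound.

The density 2|E|/(k|V|) starts at 1. In step j it decreases by at most 1/B_j + (η/2)^{g_j}. Since g_j ≥ j+2, these losses sum to at most η.

Finally, D_{h−i} ≤ 2Cg(2/3)^i. The size bound therefore holds with

τ_r = 2C Σ_{i>r} (2/3)^i ln(2^{i+2}/η).

Taking r = 0 and using n ≥ 2^{D_{h−1}} ≥ 2^g gives g = Θ(log n). □

Put ν = (1+2η)^{g/4}. Then ν = n^{Ω(1)} and ν ≤ n.

**Lemma 10.** For large h, every subgraph of G with t ≤ 2ν vertices has at most (1+η)t edges.

**Proof.** By the Moore bound of Alon et al. (2002), a graph of average degree d ≥ 2 and girth at least g has at least (d−1)^{g/2−1} vertices. For d > 2+2η this exceeds 2ν. □

**Lemma 11.** There are constants δ, a > 0 such that, for large h, there is a random set S ⊆ V with the following properties.

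1. Pr[v ∈ S] = δ for every vertex v.
2. Pr[e ∈ E(S)] ≥ (1−η)δ for every edge e.
3. Pr[|S ∩ U| ≥ η|U|/2] ≤ exp(−n^{2a}) for every U ⊆ V with |U| ≥ √ν.

**Proof.** Choose θ so that a standard normal variable exceeds θ−1 with probability at most η/4. Let δ be the probability that it exceeds θ. Choose α > 0 so that two jointly Gaussian standard normal variables of correlation e^{−α} both exceed θ with probability at least (1−η)δ.

For a constant r, let y(v) be the vector of coordinates that v received in the last r steps. Its dimension is at most 4Cg, and adjacent vertices satisfy ‖y(u)−y(v)‖² = r.

An integer vector of squared length at most βg is a sum of at most βg signed unit vectors. In our dimension there are at most (e(8C+β)/β)^{βg} such vectors. Each value of y is taken by at most 2·exp(τ_r g) vertices. So we can fix r large and β > 0 small such that, for every v, at most ν^{1/4} vertices u satisfy ‖y(u)−y(v)‖² ≤ βg.

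The Gaussian kernel

K(u,v) = exp(−α‖y(u)−y(v)‖²/r)

is positive semidefinite. Let Z be a centred Gaussian vector with covariance K, and put S = {v : Z_v ≥ θ}. Properties 1 and 2 follow from the choice of δ and α.

Let |U| ≥ √ν. The largest eigenvalue of K restricted to U is at most its largest row sum. For a suitable constant a > 0, this is at most

ν^{1/4} + |U| e^{−αβg/r} ≤ |U| n^{−3a}.

Let φ equal 0 below θ−1, equal 1 above θ, and be linear in between. The average of φ(Z_v) over U is at least |S ∩ U|/|U|, and its mean is at most η/4. As a function of independent standard normal variables it has Lipschitz constant L ≤ n^{−3a/2}.

By Gaussian concentration (Boucheron et al. 2013, Theorem 5.6), such a function exceeds its mean by t with probability at most exp(−t²/(2L²)). With t = η/4 we obtain exp(−η²n^{3a}/32), which gives property 3. □

### Pure dynamic programming cannot beat 2/k

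**Theorem 12.** For every k ≥ 3 and ε > 0 there are a > 0 and arbitrarily large n-vertex graphs G, each with a k-book embedding whose pages are matchings, such that:

(i) for unit weights and some capacity, every max-program of ratio 2/k + ε has more than 2^{n^a} gates;

(ii) for unit edge profits and zero vertex profits, every min-program of ratio 2/k + ε has more than 2^{n^a} gates.

**Proof.** Take G, S and a as above, with η sufficiently small in terms of k and ε. Put ρ = 2/k + ε. By Lemmas 9 and 11,

E|S| = δn and E|E(S)| ≥ (1−η)² δkn/2.  (2)

Suppose that (i) fails, and combine the programs for all c ≤ n. Let X = E, and put profit 1 on E(S) and 0 elsewhere. Let T be an optimal parse tree for c = |S|, and mark its variables in E(S). Then |M| ≥ ρ|E(S)|.

Suppose instead that (ii) fails. Let X = V, put weight 1 on S and n+1 elsewhere, and let c = |S|. Some output with label d ≥ ρ|E(S)| has a parse tree T whose item set M lies in S. Mark M.

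In both cases Λ = O(n^a). Partition T by Lemma 3 with A = X, and let the type of a piece be its boundary. For each type κ define

U_κ = {v ∈ V : Pr[v ∈ S | κ occurs] ≥ η}.

Suppose that |U_κ| ≥ √ν. Given κ, the fraction of U_κ lying in S has mean at least η, so it is at least η/2 with probability at least η/2. Lemma 11 then gives μ_κ ≤ (2/η)·exp(−n^{2a}). Summing over the pieces of T, we obtain

E Σ |U_κ| ≤ (1 + 4|X|/ν)√ν + n e^Λ (2/η) exp(−n^{2a}) = o(n).  (3)

Now resample T.

*Case (i): the resampled edges have too many ends.* For a piece Q, let V(Q) be the set of ends of its marked edges. It has at most 2ν elements, so Lemma 10 gives

Σ_Q |V(Q)| ≥ |M|/(1+η).

Let π_κ(v) be the probability that v ∈ V(Q) for Q drawn from D_κ. Marked edges of T lie inside S, so π_κ(v) < η unless v ∈ U_κ.

Condition on T and fix v. At most k regions contain an edge at v, and their pieces are resampled independently. So v is an end of an edge of M′ with probability at least

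(1−kη) Σ π_κ(v),

where the sum runs over the types κ of T with v ∉ U_κ. By (F), the edges of M′ have at most |S| ends. Summing over v, taking expectations and using Lemma 4, (2) and (3), we get

δn ≥ (1−kη) · ρ(1−η)² δkn / (2(1+η)) − o(n).

Since ρk/2 = 1 + εk/2, this is false for small η and large h.

*Case (ii): the resampled items induce too few edges.* The tree T′ belongs to the same output as T, so |E(M′)| ≥ ρ|E(S)|. By Lemma 10, at most (1+η)|M′| of these edges have both ends in one region.

Condition on T, and let π(v) be the probability that v ∈ M′. An edge uv between different regions lies in E(M′) with probability π(u)π(v). This is at most ηπ(v), unless u belongs to the set U_κ of its own piece. The maximum degree is at most k. By (3), the expected number of edges of E(M′) between regions is therefore at most kη·E|M′| + o(n).

Lemma 4 gives E|M′| = E|M| ≤ δn. With (2) we obtain

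ρ(1−η)² δkn/2 ≤ (1 + η + kη)δn + o(n).

This is again false for small η and large h. □

The proof of (i) uses only unit weights and edge profits in {0,1}. It therefore applies already to max-programs for the size-bounded densest subgraph problem on the subgraphs of G.
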